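# Cold-Start Acquisition of Time-Varying Sparse Signals via Re-Weighted $\ell_1$ Dynamic Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighted $\ell_1$ dynamic filtering (RWL1-DF) estimates each frame of a sparse signal by weighted $\ell_1$ minimization, with weights taken from the previous estimate. Guarantees for such recursions typically assume an accurate first frame. We ask what happens when no frame has enough measurements to supply one, and give a sharp answer for noiseless Gaussian measurements and one weighted solve per frame. Suppose the signal has $S$ nonzeros of equal magnitude among $N$ entries, with $N^{1/5}\le S=o(N)$. Give each frame a fraction $\alpha<1$ of the $2S\log(N/S)$ measurements that basis pursuit needs. If $\alpha>1/4$, a suitably tuned filter becomes exact after about $(N/S)^{(1-\sqrt\alpha)^2}$ frames, and this exponent is optimal. If $\alpha<1/4$, the filter misses almost the whole signal for $\exp(N^c)$ frames, although it could have held a correct initial estimate. We also find the threshold for unequal magnitudes, for weights that remember $k$ frames, and for targets that violate the dynamics model.

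## I. Introduction

A dynamic filter has to find a signal before it can follow it. Consider a sparse state $x_n\in\mathbb R^N$ and measurements $y_n\in\mathbb R^M$ obeying

$$x_n=F_nx_{n-1}+d_n,\qquad y_n=G_nx_n,$$

where $F_n$ and $G_n$ are known and $d_n$ is an unknown innovation. The RWL1-DF algorithm of Charles, Balavoine and Rozell [1] uses the prediction $F_n\hat z_{n-1}$ only to set the weights of an $\ell_1$ program. Its noiseless form, with one weighted solve per frame, is

$$\hat z_n=\arg\min_{z:\,G_nz=y_n}\sum_j w_n[j]\,|z[j]|,\qquad w_n[j]=\frac{\eta}{\eta+|(F_n\hat z_{n-1})[j]|}. \tag{1}$$

This is the case $\beta=0$ of the weight update in [1], where $\beta$ controls further re-weighting within a frame.

In the simulations of [1], the error of RWL1-DF falls over successive frames to well below that of static recovery. It is not obvious that this should happen in high dimensions. The filter keeps no old measurements, and it forgets an entry as soon as one estimate sets that entry to zero.

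In this paper we start (1) from $\hat z_0=0$ and determine when it locks on and how long that takes. We first treat exactly known dynamics, where the threshold for signals of constant magnitude is one quarter of the basis pursuit threshold. We then show how longer memory lowers the threshold and how model errors raise it. To our knowledge, these are the first results on cold-start acquisition by RWL1-DF.

## II. Background and Related Work

### A. Sparse Signal Estimation

When $S/N\to0$, basis pursuit recovers an $S$-sparse vector from Gaussian measurements at the threshold $M\sim2S\log(N/S)$, whatever the magnitudes [2]. Accurate prior weights reduce this requirement [3], [4].

Re-weighted $\ell_1$ minimization [5] learns its weights from the data. Khajehnejad et al. [6] proved that a two-step version strictly improves the threshold for certain amplitude distributions with mass near zero. Their bounds are not tight and give no gain for constant magnitudes. Kaushik, Romberg and Muthukumar [7] derived exact asymptotics for re-weighted least squares with a fresh Gaussian matrix at each step, for a fixed number of steps. Our question involves a diverging number of steps, each of which changes the status of a vanishing fraction of the signal.

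### B. Sparsity in Dynamic Signals

The accuracy theorem in [1] concerns a different filter, BPDN-DF, and assumes a restricted isometry in every frame. For RWL1-DF, that paper discusses boundedness and the convergence of the iterations within one frame. Asif and Romberg [8] also derive weights from the previous estimate. The recursive recovery theory surveyed in [9] assumes that the first frame is recovered accurately, for instance from extra measurements.

Bayesian streaming methods [10] carry accumulated evidence about every entry and are not subject to the limits proved here. Neither is a batch method that stores old measurements. Our thresholds are properties of filters of the form (1).

### C. Gaussian Error Analysis

State evolution [11] and Gaussian min-max comparison [12] describe an $\ell_1$ estimate as a soft-thresholded noisy copy of the signal. We need this description for rare events and prove a finite-sample version in Lemma 1. It is in the spirit of the exact formulas for random cone programs of Amelunxen and Bürgisser [13], and of Zhou's joint density for a Lasso solution and its subgradient [14].

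The exponent $(1-\sqrt\alpha)^2$ is familiar from sparse detection [15]. Comparing the rates of rare entries and exits is the method of Hellman and Cover for tests with finite memory [16].

## III. Acquisition by Re-Weighted $\ell_1$ Dynamic Filtering

We use a version of the tracking scenario in [1]. The $F_n$ are signed permutation matrices. The $G_n$ are independent matrices with independent $\mathcal N(0,1)$ entries. The initial state $x_0$ has $S$ nonzeros, called *targets*, with magnitudes in $[1,B]$ for a fixed $B$.

Define the *effective sparsity*

$$S_*=\max_{a>0}\ \frac1{a^2}\sum_{j:\,|x_0[j]|\le a}x_0[j]^2 .$$

Let $a_*\in[1,B]$ attain the maximum, and call a target *weak* if its magnitude is at most $a_*$. There are at least $S_*$ weak targets, and $S/B^2\le S_*\le S$. For constant magnitudes, $S_*=S$ and every target is weak.

We let $N\to\infty$ with $\alpha>0$ fixed and

$$R=N/S\to\infty,\qquad L=\log R,\qquad M=(2\alpha+o(1))S_*L .$$

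Write $\rho(\alpha)=(1-\sqrt\alpha)_+^2$.

**Theorem III.1.** *Suppose that $d_n=0$, $\hat z_0=0$ and $S\ge N^{1/5}$. For each statement below there is a constant $c>0$ such that it holds with probability at least $1-\exp(-N^c)$ for large $N$.*

*(a) Let $\alpha>1/4$ and $\epsilon>0$. There is $\eta_0>0$, independent of $N$ and $x_0$, such that for each fixed $\eta\in(0,\eta_0]$,*
$$\hat z_n=x_n\quad\text{for all}\quad R^{\rho(\alpha)+\epsilon}\le n\le\exp(N^c).$$

*(b) Let $1/4<\alpha<1$ and $\epsilon>0$. For any $\eta>0$, possibly depending on $N$,*
$$\hat z_n\ne x_n\quad\text{for all}\quad n\le R^{\rho(\alpha)-\epsilon}.$$

*(c) Let $\alpha<1/4$. There is $\epsilon>0$ such that, for each fixed $\delta>0$ and any $\eta\ge R^{-\epsilon}$, every estimate $\hat z_n$ with $n\le\exp(N^c)$ is nonzero on at most $\delta S_*$ weak targets.*

The theorem is a special case of Theorem IV.1, which is proved in the Appendix. It places the threshold at

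$$M\sim\tfrac12\,S_*\log(N/S).$$

For constant magnitudes this is one quarter of the basis pursuit threshold, and below it the relative squared error stays above $1-\delta$. Unequal magnitudes help. If they are spread evenly over $[1,B]$, then $S_*/S\to(B^2+B+1)/(3B^2)$, so for large $B$ the threshold is about one twelfth of that of basis pursuit.

The constant $1/4$ has a simple interpretation. One frame behaves like soft thresholding in Gaussian noise. In units of the noise, a target has height $\sqrt{2\alpha L}$. The threshold at weight one is $\sqrt{2L}$, because only $M$ of the $N$ entries survive. A missing target therefore appears with probability about $R^{-(1-\sqrt\alpha)^2}$.

Once the target has appeared, its threshold is nearly zero. It is still forgotten if the noise happens to cancel it, which has probability about $R^{-\alpha}$. The two rates agree at $\alpha=1/4$, and the first rate sets the acquisition time.

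## IV. Longer Memory and Model Errors

The conclusion of [1] suggests passing variance information forward directly, instead of deriving it from the last state estimate alone. A simple way to retain more of this information is to remember a fixed number $k\ge1$ of frames:

$$w_n[j]=\frac{\eta}{\eta+\max_{1\le l\le k}\big|(F_n\cdots F_{n-l+1}\hat z_{n-l})[j]\big|}. \tag{2}$$

Estimates with index $n\le0$ are zero unless stated otherwise.

We also allow innovations. Between frames, after the known motion, each target independently *jumps* with probability $p$. Jumping targets keep their values and move to distinct positions, chosen uniformly among those that were empty. The innovation is then about $2pS$-sparse. Write $p=R^{-\sigma+o(1)}$ with $\sigma\in[0,\infty]$, where $\sigma=\infty$ means $p=0$. Set

$$\alpha_k=\frac1{(1+\sqrt k)^2},\qquad \rho_k=k\alpha_k=\rho(\alpha_k),\qquad \alpha_c=\max\big\{\alpha_k,\ (1-\sqrt\sigma)_+^2\big\}.$$

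We assume $S\ge R^{\rho_k}$. For $k=1$ this says $S\ge N^{1/5}$, and $S\ge\sqrt N$ suffices for every $k$.

**Theorem IV.1.** *With weights (2) and jump probability $p$, the statements of Theorem III.1 hold with $\alpha_c$ in place of $1/4$, where (a) assumes $\sigma>0$. If $\sigma<\rho_k$, then (c) holds for every $\eta>0$.*

Memory lowers the threshold to $1/4$, $1/9$ and $1/16$ for $k=1,4,9$. It does not improve the exponent of the acquisition time. Model errors have no effect on the threshold when $\sigma\ge\rho_k$. At the other extreme, if a fixed fraction of the targets jumps in each frame, a signal of constant magnitude cannot be acquired below the basis pursuit threshold.

The negative results do not depend on the formula (2). Call a position *marked* if it lies in the support of one of the last $k$ estimates, moved forward by the dynamics. Parts (b) and (c) hold for any weights in $(0,1]$ that equal one at unmarked positions and are chosen before $G_n$ is drawn. In (c), when $\sigma\ge\rho_k$, the condition on $\eta$ is replaced by $w_n[j]\ge R^{-\epsilon}$.

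For comparison we record the cost of holding a signal. This is essentially the known gain from accurate prior weights [3], [4].

**Proposition IV.2.** *Fix $\eta$ and suppose that $\limsup\,(p+\eta^2)S/S_*<\alpha$. If $\hat z_0=x_0$, then for some $c>0$ and large $N$, with probability at least $1-\exp(-N^c)$, we have $\hat z_n=x_n$ for all $n\le\exp(N^c)$.*

The filter is therefore bistable. For constant magnitudes and small fixed $\eta$, RWL1-DF holds a signal that it cannot acquire when $p=0$ and $0<\alpha<1/4$. The same is true when $p>0$ is fixed and $p<\alpha<1$.

## V. Conclusions

RWL1-DF can acquire a signal from frames that are individually insufficient for basis pursuit. The threshold and the acquisition time are set by a competition between finding and forgetting single entries.

The results are asymptotic in $N/S$, and we do not claim that the constants are accurate at small sizes. They do not cover measurement noise, repeated re-weighting within a frame ($\beta>0$), or very small $\eta$ in part (c). The case $\beta>0$ needs a new idea, because the weights then depend on the current matrix.

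## VI. Appendix

We prove Theorem IV.1 by describing one frame in terms of a Gaussian vector, deriving estimates for that frame, and solving two recursions in time.

We use coordinates that move with the dynamics. The matrices remain independent and Gaussian, and the state changes only by jumps. Statements about one frame are conditional on everything that precedes its matrix. In them we drop the time index, use subscripts for entries, and write $T$ for the support of $x$. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_w=\sum_jw_j|z_j|$.

### A. Gaussian Representation of One Frame

Let $\mathrm{soft}(u,\tau)=\mathrm{sign}(u)(|u|-\tau)_+$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^N$, with density $\varphi_N$.

**Lemma 1.** *Fix $x$ with $1\le|T|<M<N$ and positive weights $w$. Almost surely, $\min\{\|z\|_w:Gz=Gx\}$ has a unique solution $\hat z$. If $\hat z\neq x$, then $\hat z$ has exactly $M$ nonzeros and there is a unique $v$ with $G^{\mathsf T}v\in\partial\|\hat z\|_w$. In that case take an independent $t\sim\chi^2_{M+1}$ and put*

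$$h=\hat z-x,\qquad\mu=\sqrt t/\|h\|,\qquad\nu=1/\|v\|,\qquad\xi=\mu h+\nu G^{\mathsf T}v .$$

*Then*

$$\mu\hat z_j=\mathrm{soft}(\mu x_j+\xi_j,\ \nu w_j), \tag{3}$$

*and for every Borel set $E\subset\mathbb R^N$,*

$$\mathbb P(\hat z\ne x,\ \xi\in E,\ t\le2M)\le2M\,\mathbb P(\mathbf g\in E). \tag{4}$$

*Proof.* **Step 1: vertices.** Extreme points of the solution set have at most $M$ nonzeros. Almost surely, any feasible $z\ne x$ with at most $M$ nonzeros has a support $A$ with $|A|=M$ and $T\not\subset A$.

Suppose such a point is optimal, with signs $s$. Its dual vector solves $G_A^{\mathsf T}v=w_As$, with the product taken entrywise. So $v$ depends only on $G_A$, and $q=G^{\mathsf T}v$ almost surely satisfies the strict inequalities $|q_j|<w_j$ off $A$. These imply uniqueness. If no such point is optimal, then $x$ is the unique solution. Equation (3) follows from $\mu x+\xi=\mu\hat z+\nu q$.

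**Step 2: the density for a fixed vertex.** Fix $(A,s)$ with $|A|=M$ and $T\not\subset A$. Let $h\in\ker G$ equal $-x$ off $A$, and define $v,q,\mu,\nu,\xi$ as above, whether or not $x+h$ is optimal. We show that $(\xi,t)$ has a density bounded by $\varphi_N(\xi)$.

Let $e$ and $f$ be the unit vectors along $w_As$ and $x_{A^c}$, extended by zeros. Let $H$ be the restriction of $G$ to $\mathcal E=\mathbb R^A\oplus\mathbb Rf$. It is a standard Gaussian $M\times(M+1)$ matrix. Hence $H=W^{1/2}O$, where $W$ is Wishart with $M+1$ degrees of freedom, and $O$ is an independent, uniformly distributed matrix with orthonormal rows.

The vector $h$ spans $\ker O$ and has $\langle h,f\rangle<0$. Thus $\mu h$ is a standard Gaussian vector in $\mathcal E$ conditioned on a negative $f$-component. We can write

$$\mu h=r_1(e\sin\psi-f\cos\psi)+U .$$

Here $\psi$ is uniform on $(-\pi/2,\pi/2)$, $r_1^2\sim\chi_2^2$, and $U$ is standard Gaussian on $\mathcal E\cap\{e,f\}^\perp$. These three are independent.

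The projection of $q$ onto $\mathcal E$ is $H^{\mathsf T}v$. It lies in the span of $e$ and $f$, has a positive $e$-component, and is orthogonal to $h$. Therefore $\nu H^{\mathsf T}v=r_2u$, with $r_2>0$ and $u=e\cos\psi+f\sin\psi$. Multiplying by $W^{-1/2}O$ and taking norms gives

$$r_2^2=\big((Ou)^{\mathsf T}W^{-1}(Ou)\big)^{-1}.$$

The vector $Ou$ has unit length and depends only on $O$. For a fixed unit vector $b$, the variable $1/(b^{\mathsf T}W^{-1}b)$ is $\chi^2_2$ [17, Sec. 3.2]. So $r_2^2\sim\chi_2^2$, independently of $(O,t)$. Finally, $v$ depends only on $H$, so the projection $V$ of $\nu q$ onto $\mathcal E^\perp$ is standard Gaussian and independent of $(H,t)$.

We have obtained $\xi=\zeta+U+V$ and $t=r_1^2+\|U\|^2$, where

$$\zeta=r_1(e\sin\psi-f\cos\psi)+r_2(e\cos\psi+f\sin\psi).$$

The triple $(r_1^2,r_2^2,\psi)$ has density $(4\pi)^{-1}e^{-(r_1^2+r_2^2)/2}$. We have $\|\zeta\|^2=r_1^2+r_2^2$, and the polar angle of $\zeta$ is $\psi$ plus a function of $(r_1,r_2)$. The map to $(r_1^2,\|\zeta\|^2,\arg\zeta)$ is thus injective, with unit Jacobian.

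The area element in the plane is $\frac12\,d\|\zeta\|^2\,d\arg\zeta$. So $(\zeta,r_1^2)$ has density $(2\pi)^{-1}e^{-\|\zeta\|^2/2}$ on its range. Including $U$ and $V$, and shifting $r_1^2$ by $\|U\|^2$, proves the density bound.

**Step 3: different vertices do not overlap.** Let $\mathcal A_{A,s}$ be the set of pairs $(\xi,t)$ that admit a representation

$$\xi=\mu h+\nu q,\qquad \mu,\nu>0,\qquad \langle h,q\rangle=0,\qquad\mu^2\|h\|^2=t,$$

in which $z=x+h$ has support $A$ and signs $s$, $q_A=w_As$, and $|q_j|<w_j$ off $A$. If the vertex $(A,s)$ is optimal, then $(\xi,t)\in\mathcal A_{A,s}$.

Suppose the same pair has a second representation, denoted by primes. By Cauchy–Schwarz,

$$\nu\langle q,h'\rangle=\langle\xi,h'\rangle-\mu\langle h,h'\rangle\ge\sqrt t\,\|h'\|-\sqrt t\,\|h'\|=0 .$$

Hence $\|z'\|_w\ge\langle q,z'\rangle\ge\langle q,z\rangle=\|z\|_w$. By symmetry these are equalities. The equality $\|z'\|_w=\langle q,z'\rangle$ forces $A'\subset A$ with matching signs, so $(A',s')=(A,s)$.

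The sets $\mathcal A_{A,s}$ are therefore disjoint. Integrating the density bound over $\mathcal A_{A,s}\cap(E\times(0,2M])$ and summing over $(A,s)$ gives (4). ∎

### B. One-Frame Estimates

Fix $\gamma\in(0,\rho_k)$, to be chosen in each application, and put $\Delta=SR^{-\gamma}$. The assumption $S\ge R^{\rho_k}$ gives $N^c\le\Delta=o(S)$ for some $c>0$. Also $M\asymp SL$ and $\log(N/M)\sim L$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^Ce^{-2\Delta}$ for a constant $C$. We use the following standard bounds [18].

- A sum $X$ of independent Bernoulli variables with mean $m$ satisfies, w.o.p.,
$$m/2-2\Delta\le m-2\sqrt{m\Delta}\le X\le2m+2\Delta .$$
- A 1-Lipschitz function $F$ satisfies $F(\mathbf g)\le(\mathbb EF(\mathbf g)^2)^{1/2}+2\sqrt\Delta$ w.o.p.
- W.o.p., $t=M+O(\sqrt{M\Delta})$.

By (4), any fixed property that $\mathbf g$ has w.o.p. is shared w.o.p. by $\xi$, unless $\hat z=x$. When we speak of the mean of a function of $\xi$, we mean its mean under $\mathbf g$. All constants and $o(1)$ terms are uniform over frames and histories. A union bound therefore lets us use these events in all of the first $e^\Delta$ frames, and we do so without further comment.

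For a scalar $g\sim\mathcal N(0,1)$, let

$$\Psi(\tau)=\mathbb P(|g|>\tau),\qquad\kappa(\tau)=\mathbb E\big[(|g|-\tau)^2\,\big|\,|g|>\tau\big].$$

The excess $y=|g|-\tau$ has conditional density proportional to $e^{-\tau y-y^2/2}$. Hence $\kappa(0)=1$, $\kappa'=-\mathrm{Cov}(y,y^2)<0$ and $\kappa(\tau)\le2/\tau^2$. In particular, $\kappa(\tau)\le1-c_0\min(\tau,1)$ for some $c_0>0$.

Define $\nu_0$ by $\Psi(\nu_0)=4M/N$, so that $\nu_0^2\sim2L$. Also define

$$Q(\tau)=\sum_j(|\xi_j|-\tau w_j)_+^2,\qquad D=\sum_{j\in T}\min(\mu|x_j|,\nu w_j)^2 .$$

The function $\sqrt{Q(\tau)}$ is 1-Lipschitz in $\xi$, and $Q(\tau)$ has mean $\sum_j\Psi(\tau w_j)\kappa(\tau w_j)$.

By (3), $\mu h_j$ is the median of $\xi_j-\nu w_j$, $-\mu x_j$ and $\xi_j+\nu w_j$. Consequently,

$$|\mu h_j|\le\max\{\mu|x_j|,\ (|\xi_j|-\nu w_j)_+\}, \tag{5}$$

$$\big|\,|\mu h_j|-\min(\mu|x_j|,\nu w_j)\big|\le|\xi_j|. \tag{6}$$

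From now on all weights lie in $(0,1]$.

**Lemma 2.** *W.o.p., either $\hat z=x$, or $\nu\ge\nu_0$ and*
$$D=\|\mu h_T\|^2+o(M)\le(1+o(1))M .$$

*Proof.* The number of $j\notin T$ with $|\xi_j|>\nu_0$ has mean $(4-o(1))M$, so it exceeds $M$ w.o.p. If $\nu\le\nu_0$, all these entries of $\hat z$ would be nonzero, which is impossible.

Next, $\|\xi_T\|\le2\sqrt S=o(\sqrt M)$ w.o.p. The claim about $D$ follows from (6) and $\|\mu h\|^2=t$. ∎

**Lemma 3.** *Let $\eta$ be fixed, and suppose that the weights come from (2) and the last $k$ estimates have norm at most $3\|x\|$. W.o.p., $\|\hat z\|\le3\|x\|$, and either $\hat z=x$ or*
$$\nu^2=(2+o(1))L,\qquad D=(1+o(1))M .$$

*Proof.* At most $kM$ weights differ from one. A weight below $1-L^{-1/4}$ requires an earlier entry larger than $\eta L^{-1/4}$. There are only $O(S\sqrt L)=o(M)$ such weights.

Assume $\hat z\neq x$. At least $M/2$ entries of its support lie outside $T$ and have weight at least $1-L^{-1/4}$. Each of them has $|\xi_j|>(1-L^{-1/4})\nu$. Define $\nu_2$ by $\Psi(\nu_2)=M/(8N)$. W.o.p., fewer than $M/2$ entries of $\xi$ exceed $\nu_2$ in magnitude. Thus $\nu\le\nu_2/(1-L^{-1/4})$, which together with Lemma 2 gives $\nu^2\sim2L$.

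Next, $\|\mu h_{T^c}\|^2\le Q(\nu_0)$. The mean of $Q(\nu_0)$ is at most

$$4M\kappa(\nu_0)+kM\,\Psi(\nu_0/2)+o(M)=o(M).$$

So w.o.p. $\|\mu h_T\|^2=t-o(M)$, and Lemma 2 gives $D\sim M$. Since $D\le\mu^2\|x\|^2$, we have $\|h\|^2=t/\mu^2\le(1+o(1))\|x\|^2$. ∎

The next lemma keeps the weights under control when $\eta$ tends to zero.

**Lemma 4.** *Let $R^{-\gamma/2}\le\omega\le1$, and suppose that at most $S$ weights are below $\omega$. W.o.p., $\|\hat z\|^2=O(M+S/\omega)$.*

*Proof.* Assume $\hat z\ne x$. If $\mu>1$, then $\|h\|^2\le t\le2M$ and we are done. Suppose that $\mu\le1$.

Choose $\nu_1$ so that $\sum_j\Psi(\nu_1w_j)=M+4\sqrt{M\Delta}$. Then $\nu_1\ge\nu_0\ge1$. For each $\mu'\in\{0,1/N,\dots,1\}$, count the $j$ with

$$|\mu'x_j+\xi_j|>\nu_1w_j+|x_j|/N .$$

Shifting a centered Gaussian increases its two-sided tail, so this count has mean at least $M+4\sqrt{M\Delta}-B$. W.o.p. all these counts exceed $M$. Take $\mu'$ within $1/N$ of $\mu$. If $\nu\le\nu_1$, then (3) would give more than $M$ nonzeros. Hence $\nu>\nu_1$.

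Now (5) gives $t\le\mu^2\|x\|^2+Q(\nu_1)$. The mean of $Q(\nu_1)$ is at most

$$M+4\sqrt{M\Delta}-c_0\omega(M-S).$$

W.o.p., therefore, $\mu^2\|x\|^2\ge c_0\omega M/2-O(\sqrt{M\Delta})$. Since $\sqrt{M\Delta}=o(\omega M)$, we get $\|h\|^2=t/\mu^2=O(S/\omega)$. ∎

**Lemma 5.** *Let $\alpha'<1$ and $\delta\in(0,1)$ satisfy $\alpha<(1-\delta)\alpha'$. Suppose that at most $\delta S_*$ weak targets have weight below one. Let $1/N\le\omega\le1$, and let $Y$ be a prescribed set of weak targets with weights at least $\omega$. W.o.p., $\hat z\ne x$ and:*

*(i) at most $SR^{-\rho(\alpha')+o(1)}+2\Delta$ weak targets of weight one have a nonzero estimate;*

*(ii) at least $\omega R^{-\alpha'-o(1)}|Y|-2\Delta$ members of $Y$ have estimate zero.*

*Proof.* Let $J$ be the set of weak targets of weight one. Then

$$|J|\ge\sum_{j\in J}x_j^2/a_*^2\ge(1-\delta)S_* .$$

We first exclude $\hat z=x$ by a standard net argument. Define $\tau_1$ by $\Psi(\tau_1)=ML^2/N$, so that $\tau_1^2\sim2L$. For a fixed unit vector $v_0$, at least $ML^2/2$ entries of $G^{\mathsf T}v_0$ exceed $\tau_1$ in magnitude, except with probability $e^{-ML^2/8}$. W.o.p. this holds throughout a $1/R$-net of the sphere of size at most $(3R)^M$.

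Also w.o.p., the operator norm of $G$ is at most $3\sqrt N$. When $\|v-v_0\|\le1/R$, at most $9N/R^2\le S$ entries of $G^{\mathsf T}(v-v_0)$ then exceed one in magnitude. Thus $\|G^{\mathsf T}v\|_\infty\ge(\tau_1-1)\|v\|$ for every $v$.

If $\hat z=x$, there is a dual vector with $\|G^{\mathsf T}v\|_\infty\le1$ and $(G^{\mathsf T}v)_j=\mathrm{sign}\,x_j$ on $J$. W.o.p. this gives

$$|J|=\langle v,G_J\,\mathrm{sign}\,x_J\rangle\le(1+o(1))\sqrt{M|J|/(2L)} .$$

That contradicts $\alpha<1-\delta$. So $\hat z\ne x$.

By Lemma 2,

$$(1+o(1))M\ge D\ge(1-\delta)S_*\min(\mu a_*,\nu)^2 .$$

Since $\nu^2\ge(2-o(1))L$ and $\alpha'<1$, it follows that $\mu a_*\le\sqrt{2\alpha'L}$.

A target in $J$ with a nonzero estimate must therefore have $|\xi_j|>\nu_0-\sqrt{2\alpha'L}$. This event has Gaussian probability $R^{-\rho(\alpha')+o(1)}$, which proves (i).

For (ii), take a grid of spacing $\omega/(2B)$ in $[0,\sqrt{2\alpha'L}/a_*]$. It has at most $N^2$ points. For a grid point $\mu'$ and $j\in Y$, the event $|\mu'x_j+\xi_j|\le\omega/2$ has Gaussian probability at least

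$$\omega\,\varphi_1\big(\sqrt{2\alpha'L}+1\big)=\omega R^{-\alpha'-o(1)} .$$

W.o.p. the stated number of these events occurs for every grid point. For the grid point just below $\mu$, each event implies $|\mu x_j+\xi_j|\le\omega\le\nu w_j$, and hence $\hat z_j=0$. ∎

### C. First Recursion: Acquisition

We prove part (a). The assumptions $\alpha>\alpha_c$ and $\sigma>0$ say that $\rho(\alpha)<\min(\rho_k,\sigma)$. Choose $\alpha'<\alpha$ close to $\alpha$, and then $\delta\in(0,1/2)$ small, so that

$$\rho':=(1+\delta-\sqrt{\alpha'})_+^2<\min\{\rho_k,\ \sigma,\ \rho(\alpha)+\epsilon\},$$

$$\sqrt{\alpha'}-2\delta>\sqrt{\alpha_k},\qquad(1-\delta)^4\,\frac{\alpha-\delta^2B^2}{1+\delta B^4}>\alpha',\qquad2\delta B^2<\alpha .$$

Take $\rho'<\gamma<\min(\rho_k,\sigma)$ and $\eta\le\eta_0=\delta^2$. At most $3\Delta$ targets jump between consecutive frames. By induction, Lemma 3 applies in every frame.

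Call a target *seen* in a frame if its estimate has magnitude at least $\delta$. Call it *held* in frame $n$ if it was seen in one of the frames $n-k,\dots,n-1$ and has not jumped since. A held target has weight at most $\eta/\delta\le\delta$. Let $u_n(a)$ count the targets of magnitude greater than $a$ that are not held in frame $n$.

Suppose that $a\ge1$, $u_n(a)\le\delta S$ and $\hat z_n\ne x_n$. By the definition of $S_*$,

$$(1+o(1))M=D\le\mu^2(a^2S_*+\delta B^2S)+\delta^2\nu^2S .$$

Using $S\le B^2S_*$ and the choice of $\delta$, we obtain $(1-\delta)^2\mu a\ge\sqrt{2\alpha'L}$.

Put $a'=(1-\delta)a$. A target of magnitude greater than $a'$ has $\mu(|x_j|-\delta)\ge\sqrt{2\alpha'L}$. By (3), it is seen whenever

$$\xi_j\,\mathrm{sign}\,x_j\ge\nu w_j-\sqrt{2\alpha'L} .$$

We have $\nu w_j\le(1+\delta)\sqrt{2L}$ for every target, and $\nu w_j\le2\delta\sqrt{2L}$ for a held target. Set

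$$p_+=\mathbb P\big(g\ge(1+\delta-\sqrt{\alpha'})\sqrt{2L}\big)=R^{-\rho'+o(1)},$$

$$p_-=\mathbb P\big(g<(2\delta-\sqrt{\alpha'})\sqrt{2L}\big)\le R^{-\alpha_k}.$$

For any prescribed set $Y$ of targets of magnitude greater than $a'$, we conclude that w.o.p.:

1. at least $p_+|Y|/2-2\Delta$ members are seen;
2. if all members are held, at most $2p_-|Y|+2\Delta$ are unseen.

Both conclusions are trivially true when $\hat z_n=x_n$.

Now suppose that $u_m(a)\le\delta S$ for all $m\ge n_0$, and let $n\ge n_0+k$. Consider a target that is held in frame $n$ but not in frame $n+1$. Either it has jumped, or it was held and unseen in each of the frames $n-k+1,\dots,n$. Applying conclusion 2 successively in these $k$ frames bounds the number of the latter, among magnitudes greater than $a'$, by

$$(2p_-)^kS+2k\Delta=O(\Delta).$$

Conclusion 1, applied to the targets that are not held, then gives

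$$u_{n+1}(a')\le(1-p_+/2)\,u_n(a')+O(\Delta).$$

Since $\Delta/p_+=o(S)$, we have $u_m(a')\le\delta S$ for all $m\ge n_0+O(1/p_+)$.

Start with $a=B$, for which $u_n(a)=0$, and repeat this argument until $a'<1$. The number of repetitions is bounded. So after $O(1/p_+)\le R^{\rho(\alpha)+\epsilon}$ frames, all but $\delta S$ targets are held in every frame.

If $\hat z_n\ne x_n$ in such a frame, then

$$D\le\nu^2(\delta+\delta^2)S\le(4\delta B^2+o(1))S_*L .$$

This contradicts $D\sim2\alpha S_*L$. Part (a) follows. ∎

*Proof of Proposition IV.2.* Take any $\gamma\in(0,\rho_k)$ and argue by induction. If the previous estimate is exact, every target that has not jumped has weight at most $\eta$. By Hoeffding's inequality, at most $(p+o(1))S$ targets jump, w.o.p. An inexact estimate would have $D\le\nu^2(p+\eta^2+o(1))S$, contrary to Lemma 3. ∎

### D. Second Recursion: Failure to Acquire

Let $H_n$ be the set of weak targets at marked positions in frame $n$. Then $H_1$ is empty, and every weak target outside $H_n$ has weight one. For a choice of $\alpha'\in(\alpha,1)$, we take $\delta$ small enough for Lemma 5. That lemma applies whenever $|H_n|\le\delta S_*$.

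A target enters $H_{n+1}$ either by receiving a nonzero estimate or by jumping to a marked position. At most $kM$ positions are marked. Placing the jumping targets one at a time shows that the number landing on marked positions is dominated by a binomial variable with mean $SkM/(N-2S)$. W.o.p. it is at most $SR^{-1+o(1)}+2\Delta$. Together with Lemma 5(i), this gives

$$|H_{n+1}\setminus H_n|\le SR^{-\rho(\alpha')+o(1)}+4\Delta\qquad\text{whenever }|H_n|\le\delta S_* . \tag{7}$$

**Part (b).** Choose $\alpha'$ with $\rho(\alpha')>\rho(\alpha)-\epsilon/2$, and choose $\gamma\in(\rho(\alpha'),\rho_k)$. By (7) and induction, $|H_n|=o(S)$ for all $n\le R^{\rho(\alpha)-\epsilon}$. Lemma 5 gives $\hat z_n\ne x_n$ in these frames.

**Part (c).** Choose $\alpha'\in(\alpha,\alpha_c)$. In both cases below we take $\gamma<\rho(\alpha')$, so the right side of (7) is at most $5\Delta$. We prove by induction that

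$$|H_n|\le\tfrac34\delta S_*\qquad\text{for }n=1,\ k+1,\ 2k+1,\dots \tag{8}$$

Given (8) at time $n$, the set gains at most $5k\Delta=o(S)$ members during the next $k$ frames. So Lemma 5 applies throughout these frames, and each of their estimates is nonzero on at most $\delta S_*$ weak targets. Thus (8) implies (c).

If $|H_n|\le\delta S_*/2$, then (8) at time $n+k$ is immediate. Otherwise it suffices to find $5k\Delta$ members of $H_n$ that leave the set by time $n+k$.

*Case 1: $\sigma<\rho_k$.* Here $\alpha_c=(1-\sqrt\sigma)^2$, so $\rho(\alpha')>\sigma$. Take $\sigma<\gamma<\min(\rho_k,\rho(\alpha'))$. At least $p|H_n|/2-2\Delta$ members of $H_n$ jump before the next frame, and at most $3\Delta$ of them land on marked positions. Since $pS/\Delta\to\infty$, enough members leave. No condition on $\eta$ is needed.

*Case 2: $\sigma\ge\rho_k$.* Here $\alpha_c=\alpha_k$, so $k\alpha'<\rho_k<\rho(\alpha')$. Take $\gamma\in(k\alpha',\rho_k)$, and then $\epsilon>0$ with

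$$k(\alpha'+6\epsilon)<\gamma,\qquad 12\epsilon\le\gamma .$$

Put $\omega=R^{-6\epsilon}$. At most $3\Delta$ targets jump between consecutive frames.

We first show by induction that $\|\hat z_m\|^2\le SR^{7\epsilon}$ in every frame. If this holds for the last $k$ estimates, they have at most $kSR^{-\epsilon}$ entries larger than $R^{4\epsilon}$. Since $\eta\ge R^{-\epsilon}$, all but $o(S)$ weights are at least $\omega$. Lemma 4 then bounds the squared norm of the next estimate by $O(M+SR^{6\epsilon})\le SR^{7\epsilon}$.

Consequently, the set $Y_0$ of members of $H_n$ with weight at least $\omega$ has size at least $\delta S_*/4$. For $l=1,\dots,k$, let $Y_l$ contain the members of $Y_{l-1}$ that have estimate zero in frame $n+l-1$ and do not jump before frame $n+l$. Under (2), a zero estimate cannot decrease a weight, so their weights remain at least $\omega$. Lemma 5(ii) gives

$$|Y_l|\ge R^{-\alpha'-6\epsilon-o(1)}\,|Y_{l-1}|-5\Delta .$$

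Therefore

$$|Y_k|\ge SR^{-k(\alpha'+6\epsilon)-o(1)}-5k\Delta\ge5k\Delta$$

for large $N$. Every member of $Y_k$ is unmarked in frame $n+k$. This proves (8) and completes the proof of Theorem IV.1.

In this subsection the formula (2) was used only in Case 2, to keep the relevant weights above $\omega$. That is automatic when all weights are at least $R^{-\epsilon}$, which proves the extension to other weighting rules stated in Section IV. ∎
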